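# A short proof of the $O(T^{n+1})$ bound for single-item discrete multi-module capacitated lot-sizing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrete lot-sizing; Multiple capacitated modules; Backlogging; Dynamic programming; Distributive law

**Abstract.** Kulkarni and Bansal (2022) gave two dynamic programs for single-item discrete lot-sizing with concave costs, one without and one with backlogging. For $T$ periods and a fixed number $n$ of modules, they showed that both are exact and take $O(T^{n+1})$ time. We give a shorter proof of this theorem, under the conventions implicit in it: the objective is bounded below, and arithmetic and cost evaluations take constant time. One identity, obtained by substituting the recursion into itself, establishes the correctness of both algorithms. No subproblems or partial production plans need to be analyzed.

## 1. Introduction

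A lot-sizing problem asks when and how much to produce in order to serve known demands at least cost. In the *discrete multi-module* problem, there are $n$ modules with positive capacities $C=(C^1,\ldots,C^n)$, and in each period of $\mathcal T:=\{1,\ldots,T\}$ every module is either idle or fully used. Period $t$ has a demand $d_t$ and a vector of setup costs $q_t\in\mathbb R^n$. Its production, holding, and backlogging costs are concave functions $p_t,h_t,b_t:[0,\infty)\to\mathbb R$. With $Y:=\{0,1\}^n$, the problem is

$$\text{Minimize}\quad \sum_{t\in\mathcal T}\big(p_t(C\cdot y_t)+q_t\cdot y_t+h_t(s_t)+b_t(r_t)\big)\tag{1a}$$

$$\text{s.t.}\quad s_t-r_t=s_{t-1}-r_{t-1}+C\cdot y_t-d_t,\quad t\in\mathcal T,\tag{1b}$$

$$y_t\in Y,\quad s_t,r_t\ge 0,\quad t\in\mathcal T.\tag{1c}$$

Here $y_t$ marks the modules used in period $t$, so $C\cdot y_t$ is the amount produced. The variables $s_t$ and $r_t$ are the closing inventory and backlog, and $s_0=r_0=0$. We keep the names used by Kulkarni and Bansal [5]:

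**DLS-MC-B**: problem (1), in which backlogging is allowed;

**DLS-MC-WB**: the problem without backlogging, in which all $r_t=0$ and the terms $b_t$ are omitted.

Two conventions are implicit in [5] and hold throughout. First, an arithmetic operation, comparison, table access, or cost evaluation takes constant time. Second, (1a) is bounded below on the feasible set. The second condition is automatic without backlogging or with nonnegative costs, and when it fails there is no optimal solution to compute.

### 1.1. Contributions of this paper

We reprove Theorem 1 of [5] for the same algorithms, the same costs, and every fixed $n\ge1$.

The correctness argument in [5, Sections 3.1 and 3.2] defines each table entry as the optimal value of a constrained subproblem. It identifies infeasible subproblems and derives a recursion by separating idle periods from production periods. It then carries out the derivation again for backlogging.

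Our proof omits these steps. We treat the recursion purely as a formula, expand it, and exchange two minimizations, after which the objective of (1) is what remains. The two problems differ only in one cost function, whose form plays no role in this calculation. We also justify a point taken for granted in [5], that inventory and backlog need never be carried together.

The original proof is already elementary, and the saving is confined to its correctness part. The algorithms and the count of table entries are those of [5].

*Organization of this paper.* Section 2 discusses earlier work. Section 3 states the algorithms and proves the theorem, and Section 4 concludes.

## 2. Literature review

*Capacitated Lot-Sizing Problems.* Florian et al. [4] used dynamic programming over cumulative production to obtain pseudopolynomial algorithms for general costs. For the discrete problem with one module and linear costs, van Vyve [8] obtained running times of $O(T\log T)$ without backlogging and $O(T^2)$ with it. The closest work to ours is that of Kulkarni and Bansal [5], whose states record how often each module has been used. We know of no other proof of their theorem in the literature. Recently, Mehiri et al. [7] developed a theory of cumulative production grids for models in which production may vary between bounds. They verify their dynamic program by induction on partial plans and also express it as a shortest path problem.

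*Algebraic Treatments of Dynamic Programming.* The argument through subproblems is Bellman's principle of optimality [2]. The alternative, justifying a recursion by the distributivity of addition over minimization, is also classical. It underlies variable elimination in Bertelè and Brioschi [3], the generalized distributive law of Aji and McEliece [1], and the semiring derivations of Little et al. [6]. We apply this known idea to the algorithms of [5]. The proof does not invoke any result from the works cited.

## 3. Exact algorithms for DLS-MC-WB and DLS-MC-B

We first write the two algorithms of [5] as one recursion, and then analyze that recursion.

### 3.1. A common dynamic programming recursion

Let $d_{1t}:=d_1+\cdots+d_t$, $z^+:=\max(z,0)$, and $z^-:=\max(-z,0)$. The cost of a net inventory $z$ in period $t$ is

$$g_t(z):=\begin{cases}h_t(z^+)+b_t(z^-)&\text{for DLS-MC-B},\\ h_t(z)\text{ if }z\ge0,\text{ and }\infty\text{ otherwise}&\text{for DLS-MC-WB}.\end{cases}$$

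For $y\in Y$ and $\tau\in\mathbb Z^n$, put

$$c_t(y,\tau):=p_t(C\cdot y)+q_t\cdot y+g_t(C\cdot\tau-d_{1t}).$$

Set $\mathcal H(0,0):=0$, and for $0\le t\le T$ set $\mathcal H(t,\tau):=\infty$ whenever $\tau\notin\{0,\ldots,t\}^n$. The remaining entries are computed for $t=1,\ldots,T$ by

$$\mathcal H(t,\tau)=\min_{y\in Y}\big\{\mathcal H(t-1,\tau-y)+c_t(y,\tau)\big\}.\tag{2}$$

The output is $OPT:=\min_\tau\mathcal H(T,\tau)$.

Identifying $y$ with the set $\{j:y^j=1\}$, the two choices of $g_t$ give the algorithms `DP-DLS-MC-B` and `DP-DLS-MC-WB` of [5]. The latter's rule that $\mathcal H(t,\tau)=\infty$ when $C\cdot\tau<d_{1t}$ is built into $g_t$. The values at $t=0$ and at vectors with a negative coordinate are left implicit in [5].

### 3.2. Optimality and running time

**Theorem 1** (Kulkarni and Bansal [5]). *Fix $n\ge1$. Assume that (1a) is bounded below on the feasible set, and that elementary operations and cost evaluations take constant time. Then `DP-DLS-MC-WB` solves DLS-MC-WB, and `DP-DLS-MC-B` solves DLS-MC-B, each in $O(T^{n+1})$ time.*

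**Proof.** *The objective.* Fix $y_1,\ldots,y_T\in Y$ and let $z_t:=C\cdot(y_1+\cdots+y_t)-d_{1t}$. Constraints (1b) say that $s_t-r_t=z_t$ for all $t$. Their nonnegative solutions are $(s_t,r_t)=(z_t^++u_t,\ z_t^-+u_t)$, with independent $u_t\ge0$. Without backlogging, feasibility means that $u_t=0$ and $z_t\ge0$. With backlogging, $u_t=0$ is optimal, because a concave function on $[0,\infty)$ that drops below its value at $0$ tends to $-\infty$. Thus the least cost with these setups is

$$F(y_1,\ldots,y_T):=\sum_{t\in\mathcal T}c_t(y_t,\ y_1+\cdots+y_t),$$

where the value $\infty$ means that the setups are infeasible.

*The identity.* Equation (2) holds for every $\tau\in\mathbb Z^n$. Indeed, if $\tau\notin\{0,\ldots,t\}^n$, then $\tau-y\notin\{0,\ldots,t-1\}^n$ for all $y\in Y$, so both sides are $\infty$. Substituting (2) into itself down to $t=0$, using $a+\min_i a_i=\min_i(a+a_i)$, gives

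$$\mathcal H(T,\tau)=\min_{y_1,\ldots,y_T\in Y}\Big\{\mathcal H\Big(0,\ \tau-\sum_{k=1}^T y_k\Big)+\sum_{t\in\mathcal T}c_t\Big(y_t,\ \tau-\sum_{k=t+1}^T y_k\Big)\Big\}.\tag{3}$$

Minimize over $\tau\in\mathbb Z^n$ and exchange the two minimizations. The expression in braces is $\infty$ unless $\tau=y_1+\cdots+y_T$, and for this $\tau$ it equals $F(y_1,\ldots,y_T)$. Hence $OPT=\min F$, the optimal value of the problem. If this value is finite, following the minimizers in (2) backward from a best $\tau$ yields setups that attain it. Otherwise the instance is infeasible.

*The count.* There are $T$ values of $t$, at most $(T+1)^n$ computed entries for each, and $2^n$ terms in each minimum (2). Once the $d_{1t}$ are tabulated, each term takes constant time for fixed $n$. The total, including the final minimization and the backward pass, is $O(T^{n+1})$. □

**Remark 1.** Concavity was used only to choose $u_t=0$. The theorem therefore holds for arbitrary real-valued $p_t$, and in DLS-MC-WB also for arbitrary real-valued $h_t$. In DLS-MC-B, the functions $h_t$ and $b_t$ may both be nondecreasing instead of concave.

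**Remark 2.** The identity uses only that $Y$ is a nonempty set of binary vectors. In the $m$-item model of [5], each item has its own copy of (1), and each module serves at most one item per period. Take $Y$ to be the set of binary $m\times n$ matrices with at most one $1$ in each column, and let $c_t$ be the sum of the item costs. Under the same conventions, the proof then gives an exact $O(T^{mn+1})$ algorithm for fixed $m$ and $n$.

**Remark 3.** The algorithms are called fixed-parameter tractable in [5], in the sense that they are polynomial for each fixed $n$. Theorem 1 does not assert, there or here, a bound $f(n)T^{O(1)}$ with an exponent independent of $n$.

## 4. Conclusion

Once inventory and backlog are eliminated, DLS-MC-WB and DLS-MC-B each minimize a sum whose $t$th term depends only on the current and cumulative setups. Identity (3) shows that recursion (2) computes this minimum, and so replaces the two separate derivations in [5]. For fixed $n$, the $O(T^{n+1})$ bound follows from the size of the table.

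## References

[1] S.M. Aji, R.J. McEliece, The generalized distributive law, IEEE Trans. Inf. Theory 46 (2) (2000) 325–343.

[2] R. Bellman, Dynamic Programming, Princeton University Press, 1957.

[3] U. Bertelè, F. Brioschi, Nonserial Dynamic Programming, Academic Press, 1972.

[4] M. Florian, J.K. Lenstra, A.H.G. Rinnooy Kan, Deterministic production planning: algorithms and complexity, Manag. Sci. 26 (1980) 669–679.

[5] K. Kulkarni, M. Bansal, Discrete multi-module capacitated lot-sizing problems with multiple items, Oper. Res. Lett. 50 (2022) 168–175.

[6] M.A. Little, X. He, U. Kayas, Dynamic programming by polymorphic semiring algebraic shortcut fusion, arXiv:2107.01752, 2021.

[7] E.-M. Mehiri, N. Absi, E. Suzanne, Grid theory and polynomiality in dynamic lot-sizing, arXiv:2610.03559, 2026.

[8] M. van Vyve, Algorithms for single-item lot-sizing problems with constant batch size, Math. Oper. Res. 32 (3) (2007) 594–613.
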